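# Sure Screening With Many Outputs: The Signal Threshold of Simultaneous Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of outputs governs the screening ability of Simultaneous Orthogonal Matching Pursuit (S-OMP). Consider $T$ regressions with $n$ observations, noise variance $\sigma^2$, and $p$ Gaussian variables with well-conditioned covariance, of which $s$ are relevant. For a shared design and $n\gtrsim s\log^2(2s)\log p$, we prove that S-OMP collects all relevant variables in $O(s)$ steps once every non-zero row of the coefficient matrix has squared norm at least a constant times
$$\sigma^2\big(\sqrt{T\log p}+\log p+s\big)/n .$$
None of the three terms can be removed. The last does not grow with $T$, so S-OMP is a minimax rate optimal screening rule when $T\gtrsim s^2/\log p$. Task-specific designs are covered with one additional term. We also prove that $O(s)$ additions and deletions, started on the S-OMP path, return exactly the relevant variables at the minimax level $\sigma^2(\sqrt{T\log p}+\log p)/n$. This holds for task-specific covariances and unknown $\sigma$. The screening theorem of Kolar and Xing required $n\gg s^6\log p$, more than $s^2$ steps, and squared row norms proportional to $T$.

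## 1 Introduction

A genetic association study may record several hundred thousand markers and thousands of traits on a few hundred subjects. A marker that acts on a whole pathway can have an effect on each trait that is smaller than the standard error of its coefficient. Such a marker can be found only by pooling the traits, and the size of the problem calls for a fast method. Kolar and Xing (2010) proposed S-OMP for this purpose. They showed that it has the *sure screening* property of Fan and Lv (2008): it keeps fewer than $n$ variables and, with high probability, loses no relevant one.

The basic model is
$$Y=XB+W,$$
where $Y\in\mathbb R^{n\times T}$, $X\in\mathbb R^{n\times p}$, and $W$ is noise. At most $s$ rows of $B$ are non-zero, and $\beta_{\min}$ denotes the smallest of their Euclidean norms. Theorem 1 of Kolar and Xing assumes that the row norms have a bounded sum, that $s\lesssim n^{\delta_s}$, that $\beta_{\min}^2\gtrsim Tn^{-\delta_{\min}}$, and that
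$$n^{1-6\delta_s-6\delta_{\min}}/\max\{\log p,\log T\}\to\infty. \tag{1}$$
It concludes that order $n^{2\delta_s+2\delta_{\min}}$ steps suffice. Under these conditions, the average effect required per output does not fall as outputs are added. This leaves two questions: i) how weak a signal can S-OMP find with $T$ outputs, and ii) when is S-OMP as good as the best screening rule?

We show that the threshold for $n\beta_{\min}^2/\sigma^2$ has order $\sqrt{T\log p}+\log p+s$ for S-OMP, and order $\sqrt{T\log p}+\log p$ for the best rule.

The difficulty lies in the dependence on $T$. The score of a variable contains noise with mean $\sigma^2T$, which can be much larger than the signal. The score is also computed after data-dependent projections. A union bound over $e^{O(s)}$ models controls its fluctuation only to order $\sigma^2\sqrt{T(s+\log p)}$. We instead study the law of the noise given the history of the algorithm, and show that the history changes its total variance very little.

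### 1.1 Related Work

Simultaneous greedy pursuit goes back to Tropp et al. (2006). Determe et al. (2016) study correct selection at each step under Gaussian noise, using restricted isometry conditions. Our assumptions permit many incorrect selections.

For a single output, Wang (2009) proved sure screening for forward regression. Bounds of $O(s)$ on the number of greedy steps are due to Zhang (2011a) and Somani et al. (2018); see also Kozbur (2017). Their dependence on the condition number has been refined further than ours. The resulting support guarantees, reviewed and improved by Axiotis and Sviridenko (2020), compare $\beta_{\min}$ with the norm of the $O(s)$ largest noise correlations. For Gaussian noise this means $n\beta_{\min}^2\gtrsim\sigma^2s\log p$, and the row-wise analogue is $n\beta_{\min}^2\gtrsim\sigma^2s(T+\log p)$. Zhu (2026) obtains screening in $O(s)$ steps in a continuous-time model, with a signal of at least $s$ times the entrywise estimation error.

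For several outputs, the group Lasso selects correctly under irrepresentability or coherence conditions (Obozinski et al., 2011; Lounici et al., 2011). The latter paper works at the level $n\beta_{\min}^2\gtrsim\sigma^2(T+\log p)$. The smaller scale $\sqrt{T\log p}+\log p$ is known from the normal means model (Kolar et al., 2011; Butucea et al., 2023). Deletion steps were analyzed by Zhang (2011b) and, for several outputs, by Jalali and Sanghavi (2012).

One ingredient of our proof comes from selective inference. Fithian et al. (2015) observed that, given the statistics of the selected variables, a forward path constrains each unselected variable separately.

Our contributions are: i) a screening theorem for S-OMP with the correct dependence on the number of outputs; ii) exact selection at the minimax signal level with no incoherence condition; and iii) matching lower bounds. Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

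## 2 Methodology

### 2.1 The model and notation

We allow each output its own design:
$$y_t=X_t\beta_t+\epsilon_t,\qquad t\in[T]=\{1,\dots,T\},$$
where $X_t\in\mathbb R^{n\times p}$ and $p\ge n\ge2$. The design is *shared* if $X_1=\dots=X_T$. Let $B_j$ be the $j$-th row of $B=[\beta_1,\dots,\beta_T]$, and put
$$\mathcal M_*=\{j:B_j\ne0\},\qquad 1\le|\mathcal M_*|\le s,\qquad \beta_{\min}=\min_{j\in\mathcal M_*}\|B_j\|.$$
Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For an error probability $\delta\in(0,1/2]$, define
$$L=\log(p/\delta),\qquad \rho=\sqrt{TL}+L .$$

### 2.2 Simultaneous Orthogonal Matching Pursuit

Let $P^\perp_{t,M}$ project onto the orthogonal complement of the columns of $X_t$ indexed by $M$. The residual sum of squares and the *gain* of $j\notin M$ are
$$\mathrm{RSS}(M)=\sum_t\|P^\perp_{t,M}y_t\|^2,\qquad G_j(M)=\mathrm{RSS}(M)-\mathrm{RSS}(M\cup\{j\}).$$
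S-OMP starts from $\mathcal M^{(0)}=\emptyset$. For $k=1,\dots,n-1$, it forms $\mathcal M^{(k)}$ by adding to $\mathcal M^{(k-1)}$ the variable with the largest gain. Ties have probability zero. This is Algorithm 1 of Kolar and Xing (2010), unchanged.

### 2.3 Exact variable selection

The following procedure estimates $\mathcal M_*$ itself. It has one tuning constant $A$ and uses neither $s$ nor $\sigma$.

1. Run S-OMP for $N=\lfloor n/(AL)\rfloor$ steps, and set $\hat\sigma^2=\mathrm{RSS}(\mathcal M^{(N)})/(T(n-N))$.
2. Among $\mathcal M^{(0)},\dots,\mathcal M^{(N)}$, choose the set that minimizes
$$\mathrm{IC}(M)=\mathrm{RSS}(M)+\hat\sigma^2(T+A\rho)|M| .$$
3. Repeatedly make the single addition or deletion that lowers IC most. When none lowers it, return the current set $\hat{\mathcal M}$.

**Remark:** The term $\hat\sigma^2T$ removes the expected gain of a noise variable. The rest of the penalty only has to cover fluctuations.

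## 3 Theory

### 3.1 Assumptions

**A1:** The vectors $\epsilon_1,\dots,\epsilon_T$ are independent $N(0,\sigma^2I_n)$ and independent of the designs.

**A2:** The rows of $X_t$ are independent $N(0,\Sigma_t)$, and the eigenvalues of every $\Sigma_t$ lie in $[\phi_{\min},\phi_{\max}]\subset(0,\infty)$.

These are the first two assumptions of Kolar and Xing. Designs of different outputs may be dependent in any way, and no upper bound on $B$ is needed. Constants $C,C_1,A_0$ depend only on $\phi_{\min}$ and $\phi_{\max}$, and $C$ may change from line to line.

### 3.2 Screening consistency

Put
$$m=\lceil 2^{13}(\phi_{\max}/\phi_{\min})^2s\rceil,\qquad n_0=s\log^2(2s)\log p+\log(T/\delta).$$
Let $H=0$ for a shared design, and $H=\max_t\|\Sigma_t-\Sigma_1\|^2+n_0/n$ otherwise.

**Theorem 1.** *Assume A1 and A2. There is a constant $C$ such that $\mathbb P[\mathcal M_*\subseteq\mathcal M^{(m)}]\ge1-\delta$ under either of the following conditions.*

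*(a) $n\ge Cn_0$ and*
$$n\beta_{\min}^2\ge C\sigma^2\big(\sqrt{TL}+L+s+H\sqrt{Ts}\big). \tag{2}$$

*(b) $n\ge C(s\log p+\log(T/\delta))$ and $n\beta_{\min}^2\ge C\sigma^2(\sqrt{TL'}+L')$, where $L'=L+s\log(2s)$.*

**Remarks:** Part (a) is the main result. The last term of (2) vanishes for a shared design. It is absorbed by the other terms if all $\Sigma_t$ are equal and $n\ge n_0\sqrt{s/L}$. For arbitrary $\Sigma_t$, it is absorbed if $s\lesssim L$ or $T\lesssim s$.

For a shared design and $T\ge\max\{L,s^2/L\}$, an average squared coefficient of order $(\sigma^2/n)\sqrt{L/T}$ is enough. For large $T$ this is far below the variance of a single estimated coefficient.

Theorem 1 contains the theorem of Kolar and Xing, whose normalization gives $\sigma\le1$. With $\log p\lesssim n^{\delta_p}$, condition (1) can be replaced by
$$\delta_s+\delta_p<1,\qquad \max\{\delta_s,\delta_p\}+\delta_{\min}<1,\qquad \log T=o(n).$$
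The number of steps becomes $O(n^{\delta_s})$, and the error probability is at most $\exp(-cn^{1-\delta_{\min}})$ for some $c>0$.

Allowing deletions removes both terms of (2) that involve $s$.

**Theorem 2.** *Assume A1 and A2. There are constants $A_0$ and $C$ such that, if $A\ge A_0$,*
$$n\ge C(AsL+\log T)\qquad\text{and}\qquad n\beta_{\min}^2\ge CA\sigma^2(\sqrt{TL}+L),$$
*then with probability at least $1-\delta$, step 3 makes at most $Cs$ moves and $\hat{\mathcal M}=\mathcal M_*$.*

### 3.3 Lower bounds

**Theorem 3.** *Let the design be shared, let $n\to\infty$ with $p\ge n^2$, and put $\rho_0=\sqrt{T\log p}+\log p$.*

*(a) Let $\Sigma=I$. For any rule that returns at most $n$ variables, there is a $B$ with one non-zero row and $n\beta_{\min}^2=\sigma^2\rho_0/16$ such that the probability of retaining $\mathcal M_*$ tends to zero.*

*(b) Let $\rho_0\le s\le n^{1/9}$. There are a covariance $\Sigma$ with unit diagonal and eigenvalues in $[1/25,2]$, and a $B$ with at most $s$ non-zero rows, such that*
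$$n\beta_{\min}^2\ge c\sigma^2s\qquad\text{and}\qquad\mathbb P[\mathcal M_*\subseteq\mathcal M^{(n-1)}]\to0 .$$
*Here $c>0$ is an absolute constant.*

**Remarks:** Take $\delta=1/p$ and a shared design, with $p\ge n^2$ and $n\ge\max\{s^9,Cn_0\}$. Theorems 1 and 3 show that the threshold of S-OMP has order $\rho_0+s$, however long the path is run. Theorems 2 and 3 show that the minimax threshold has order $\rho_0$. Hence, in this range and for $s\gg\log p$, S-OMP is rate optimal if and only if $T\gtrsim s^2/\log p$.

## 4 Conclusions

Pooling outputs helps S-OMP in two ways. For $T\ge\log p$, the noise level that a row must exceed grows only like $\sqrt T$. The cost of never revising a selection does not grow with $T$ at all, so it becomes negligible when there are enough outputs. With fewer outputs, deletions remove this cost.

We have not determined whether the term $H\sqrt{Ts}$ is needed when the covariances differ, or whether the term $s$ is needed when $n<s^9$. The constants have not been optimized.

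## 5 Appendix

We take $\sigma=1$ throughout and write $S=\mathcal M_*$. Lemmas 4 and 5 are known results, stated in Section 5.4.

### 5.1 Proof of Theorem 1

The proof has three parts: i) a path that always takes a nearly best noiseless step is short and has few competing variables; ii) along the greedy path restricted to such steps, the observed gains are close to $T$ plus the noiseless gains; iii) S-OMP therefore follows that path.

Put $x_{t,j}=X_{t,j}/\sqrt n$, $\theta_j=\sqrt nB_j$ and $\mu_t=X_t\beta_t$. Let
$$a=\phi_{\min}/2,\quad b=2\phi_{\max},\quad \kappa=b/a,\quad \ell=\lfloor\log_2(m+1)\rfloor+1 ,$$
so that $m\ge512\kappa^2s$. Set $q=\lceil4\kappa\ell^2m\rceil$ for part (a), and $q=\lceil4\kappa m\rceil$ for part (b).

Let $\hat\Sigma_{t,U}$ be the Gram matrix of $(x_{t,j})_{j\in U}$. By Lemma 4 and a union bound, with probability at least $1-\delta/2$,
$$aI\preceq\hat\Sigma_{t,U}\preceq bI\qquad\text{for all }t\text{ and }|U|\le q. \tag{3}$$
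In part (a), the same event gives $h^2\le CH$, where
$$h=\max_{t,\,|U|\le q}\|\hat\Sigma_{t,U}-\hat\Sigma_{1,U}\|\le b .$$
We fix designs with these properties.

For $j\notin M$, let $u^M_{t,j}$ be the unit vector in the direction of $P^\perp_{t,M}x_{t,j}$. Then $G_j(M)=\sum_t\langle u^M_{t,j},y_t\rangle^2$. The noiseless quantities are
$$g_j(M)=\sum_t\langle u^M_{t,j},\mu_t\rangle^2,\qquad g(M)=\max_{j\notin M}g_j(M),$$
$$r(M)=(P^\perp_{t,M}\mu_t)_t\in\mathbb R^{nT},\qquad R(M)=\|r(M)\|^2 .$$
For $v=(v_t)_t$, put $c_j(v)=\sum_t\langle x_{t,j},v_t\rangle^2$. Schur complements inherit the bounds in (3). Hence, for $|U|\le q$ and $|M\cup S|<q$,
$$\sum_{j\in U}c_j(v)\le b\|v\|^2,\qquad ag_j(M)\le c_j(r(M))\le bg_j(M),\qquad R(M)\ge a\sum_{j\in S\setminus M}\|\theta_j\|^2. \tag{4}$$

**Noiseless paths.** Let $S\not\subseteq M$ and $|M\cup S|<q$. Call $\gamma>0$ a *scale* for $M$ if
$$\sum_{j\in U}g_j(M)\le2|U|\gamma+R(M)/(8\kappa)\qquad\text{for all }U\subseteq S\setminus M .$$
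The next lemma groups coefficients by magnitude, in the spirit of Zhang (2011a). Put $K=16b/a^2$.

**Lemma 1.** *For such $M$, $\sum_{j\in S\setminus M}g_j(M)\ge R(M)/\kappa$, and every scale is at least $n\beta_{\min}^2/K$. Given sets $M_l$ with scales $\gamma_l$, let $R_i$ be the largest $R(M_l)$ with $2^i\le\gamma_l<2^{i+1}$, or zero if there is none. Then*
$$\sum_{i\in\mathbb Z}2^{-i}R_i\le m/2. \tag{5}$$

*Proof.* Write $R=R(M)=\sum_{j\in S\setminus M}\sum_t\theta_{j,t}\langle x_{t,j},r_t(M)\rangle$. By Cauchy–Schwarz and (4), a subset $U$ contributes at most $(\kappa R\sum_{j\in U}g_j(M))^{1/2}$ to this sum. Taking $U=S\setminus M$ proves the first claim.

Now let $U=\{j\in S\setminus M:\|\theta_j\|^2>K\gamma\}$. By (4), $|U|\gamma\le R/(aK)=R/(16\kappa)$. So $\sum_{j\in U}g_j(M)\le R/(4\kappa)$, and $U$ contributes at most $R/2$. By (3), the remaining indices $U'$ contribute at most $(bR\sum_{j\in U'}\|\theta_j\|^2)^{1/2}$. Therefore
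$$0<R\le4b\sum_{j\in S}\|\theta_j\|^2\,1\{\|\theta_j\|^2\le K\gamma\}.$$
This proves the second claim. For each $j\in S$, the sum of $2^{-i}$ over those $i$ with $K2^{i+1}>\|\theta_j\|^2$ is at most $4K/\|\theta_j\|^2$. The left side of (5) is thus at most $16bKs=256\kappa^2s\le m/2$. ∎

In particular, $g(M)$ is a scale. When $S\not\subseteq M$, define the *contenders*
$$J(M)=\{j\notin M:g_j(M)\ge g(M)/2\},$$
and let $J(M)=\emptyset$ when $S\subseteq M$. A path $\omega=(j_1,\dots,j_k)$, with $M_l=\{j_1,\dots,j_l\}$, is *admissible* if $j_l\in J(M_{l-1})$ for all $l$. These notions do not involve the noise.

**Lemma 2.** *An admissible path has length $k\le m$, and $|J(M_l)|\le\kappa m$ for all $l$. In part (a), also $|\bigcup_{l<k}J(M_l)|\le\kappa\ell^2m$.*

*Proof.* It suffices to consider $k\le m+1$. Apply Lemma 1 with $\gamma_l=g(M_l)$ for $l<k$, and let $I_i=\{l:2^i\le\gamma_l<2^{i+1}\}$. The sequence $R(M_l)$ is non-increasing, and each step in $I_i$ lowers it by at least $2^{i-1}$. So $|I_i|\le2^{1-i}R_i$, and (5) gives $k\le m$.

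For a single set, (5) gives $R(M)\le mg(M)/2$. By (4), any $U\subseteq J(M)$ with $|U|\le q$ satisfies $|U|ag(M)/2\le bR(M)$, and so $|U|\le\kappa m$. Since $\kappa m<q$, the same bound holds for $J(M)$.

For the last claim we use the Rademacher–Menshov argument. The vectors $d_l=r(M_l)-r(M_{l+1})$, $l<k$, and $d_k=r(M_k)$ are orthogonal, and $r(M_l)=d_l+\dots+d_k$. Form dyadic blocks of indices, counting backwards from $k$. Each set $\{l,\dots,k\}$ is a disjoint union of at most $\ell$ blocks. There are $\ell$ block lengths, and blocks of one length are disjoint. Thus, for $|U|\le q$,
$$\sum_{j\in U}\max_{l\ge l_0}c_j(r(M_l))\le\ell\sum_{\text{blocks }D\subseteq[l_0,k]}\ \sum_{j\in U}c_j\Big(\sum_{l\in D}d_l\Big)\le\ell^2bR(M_{l_0}).$$
Take $l_0=\min I_i$. A contender at a step $l\in I_i$ has $c_j(r(M_l))\ge a2^{i-1}$. As before, there are at most $2\kappa\ell^22^{-i}R_i<q$ such variables. Summing over $i$ and using (5) finishes the proof. ∎

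**The noise along the path.** The *guided path* starts at $\emptyset$ and, at $M$, adds the member of $J(M)$ with the largest $G_j(M)$. It is admissible, so it contains $S$ after at most $m$ steps and then ends.

**Lemma 3.** *In part (a), fix $i\in[p]$, $k\le m$ and $x\ge L$. Outside an event of probability $4e^{-x}$, if the guided path has a $k$-th set $M$ and $i\notin M$, then*
$$|G_i(M)-T-g_i(M)|\le g_i(M)/10+C\big(k+x+\sqrt{Tx}+h^2\sqrt{Tk}\big). \tag{6}$$

*Proof. Step 1: the selection events.* Let $J'(M)=J(M)\setminus\{i\}$, and let $\Omega_k$ be the set of admissible paths of length $k$ that avoid $i$. For $\omega\in\Omega_k$, define
$$E_\omega=\{G_{j_l}(M_{l-1})>G_j(M_{l-1})\text{ for all }l\le k\text{ and }j\in J'(M_{l-1})\setminus\{j_l\}\}.$$
If the guided path begins with $\omega$, then $E_\omega$ holds almost surely. These events are disjoint, since two paths impose opposite inequalities at the first step where they differ.

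Write $M=M_k$ and $W=\bigcup_{l<k}J'(M_l)\setminus M$. By Lemma 2, $|M\cup W\cup\{i\}|\le q$. Put $Z_j=(\langle x_{t,j},\epsilon_t\rangle)_t\in\mathbb R^T$ and $Z_M=(Z_j)_{j\in M}$. The gain $G_j(M_l)$ depends only on $Z_j$ and $Z_{M_l}$, and is a strictly convex quadratic in $Z_j$. Hence
$$E_\omega=\{Z_M\in\mathcal D\}\cap\bigcap_{j\in W}\{Z_j\in\mathcal C_j(Z_M)\} \tag{7}$$
for some set $\mathcal D$ and open convex sets $\mathcal C_j(Z_M)$.

On any index set $U$ with $|U|\le q$, (3) lets us realize these variables as
$$Z_j=\tilde Z_j+\sqrt a\,\zeta_j .$$
Here the $\zeta_j$ are independent $N(0,I_T)$ vectors. The array $\tilde Z$ is centered Gaussian, independent of them and independent across outputs, with covariance $\hat\Sigma_{t,U}-aI$ in output $t$. These laws are consistent under restriction of $U$. Each expectation below involves at most $q$ indices and is therefore well defined.

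For $j\in W$, let
$$\pi_j=\mathbb P_{\zeta_j}\big[\tilde Z_j+\sqrt a\,\zeta_j\in\mathcal C_j(Z_M)\big],\qquad v_j=\mathbb E_*[-\log\pi_j],$$
where $\mathbb E_*$ denotes expectation given $Z_M$ and $E_\omega$. For a fixed $\omega$, $v_j$ is a function of $Z_M$ alone.

*Step 2: the constraints are weak.* Let $\Phi(\omega)=\mathbb E[1_{E_\omega}\prod_{j\in W}\pi_j^{-1/2}]$. We claim that
$$\sum_{\omega\in\Omega_k}\Phi(\omega)\le2^k,\qquad \sum_{\omega\in\Omega_k}\mathbb E\Big[1_{E_\omega}\sum_{j\in W}\pi_j^{-1}\Big]\le p. \tag{8}$$

For the first bound, take $\omega$ with $J'(M)\neq\emptyset$ and work on $U=M\cup W\cup J'(M)$. Put $\pi_j=1$ for $j\in J'(M)\setminus W$. Condition on $\tilde Z$, on $(\zeta_j)_{j\in M}$ and on $E_\omega$. By (7), the gains $G_j(M)$, $j\in J'(M)$, are then independent, with continuous distribution functions $F_j$. If $G^*$ is their maximum, $\prod_jF_j(G^*)$ is uniform on $(0,1)$.

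Extend $\omega$ by the maximizer. The factor of the maximizer leaves the product. For every other $j\in J'(M)$, $\pi_j$ is replaced by $\pi_jF_j(G^*)$. The remaining factors do not change. So the product in $\Phi$ is multiplied by at most $(\prod_jF_j(G^*))^{-1/2}$, whose conditional mean is $2$. The values of $\Phi$ at the extensions of $\omega$ thus sum to at most $2\Phi(\omega)$, and induction gives the first bound.

For the second bound, fix $j$. For a path with $j\in W$, let $E_\omega^{-j}$ be the event (7) without the constraint on $Z_j$. Integrating over $\zeta_j$ gives $\mathbb E[1_{E_\omega}\pi_j^{-1}]\le\mathbb P[E_\omega^{-j}]$. The events $E^{-j}_\omega$ are still disjoint, because none of these paths selects $j$. Sum over $\omega$ and then over $j$.

Jensen's and Markov's inequalities applied to (8) now show the following. Outside an event of probability $2e^{-x}$, whichever $E_\omega$ occurs,
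$$\sum_{j\in W}v_j\le2(k+x),\qquad \max_{j\in W}v_j\le x+\log p\le2x. \tag{9}$$

*Step 3: conditional mean and variance.* Condition $\zeta_j$ on its constraint, with $\tilde Z_j$ and $Z_M$ fixed. Denote the means of its coordinates by $\nu_{tj}$ and their variances by $1-d_{tj}$. Lemma 5 gives $d_{tj}\in[0,1)$. The relative entropy of this law with respect to $N(0,I_T)$ equals $-\log\pi_j$. A product Gaussian maximizes entropy for given variances, so
$$-\log\pi_j\ge\frac12\sum_t\big(\nu_{tj}^2-d_{tj}-\log(1-d_{tj})\big)\ge\frac12\sum_t\nu_{tj}^2+\frac14\sum_td_{tj}^2. \tag{10}$$

Put $z_t=\langle u^M_{t,i},\epsilon_t\rangle$ and $\psi_{tj}=\langle u^M_{t,i},x_{t,j}\rangle$. By (3), $\sum_{j\in W}\psi_{tj}^2\le b$. Before conditioning, $z$ is standard normal and independent of $Z_M$. It is a linear function of $(Z_i,Z_M)$ and $i\notin W$, so it is also independent of $(\zeta_j)_{j\in W}$. Consequently
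$$\tilde Z_{j,t}=\psi_{tj}z_t+\bar Z_{j,t},\qquad j\in W,$$
where $z$, $(\bar Z,Z_M)$ and $(\zeta_j)_{j\in W}$ are independent.

Given $Z_M\in\mathcal D$, conditioning on $E_\omega$ reweights the law of $(z,\bar Z)$ by $f=\prod_{j\in W}\pi_j$. This function is smooth with bounded derivatives. Differentiating the Gaussian density in $\pi_j$ gives
$$\partial_{z_t}\log f=a^{-1/2}\sum_j\psi_{tj}\nu_{tj},\qquad \partial^2_{z_t}\log f=-a^{-1}\sum_j\psi_{tj}^2d_{tj}.$$
Gaussian integration by parts yields
$$\mathbb E_*z_t=\mathbb E_*\partial_{z_t}\log f,\qquad \mathbb E_*z_t^2-1=\mathbb E_*(\partial_{z_t}\log f)^2+\mathbb E_*\partial^2_{z_t}\log f .$$
The first identity, Cauchy–Schwarz and (10) imply
$$\|\mathbb E_*z\|^2\le2\kappa\sum_jv_j. \tag{11}$$
The two identities together imply
$$1-\mathrm{Var}_*z_t\le a^{-1}\sum_j\psi_{tj}^2\,\mathbb E_*d_{tj}.$$

The vector $\psi_t=(\psi_{tj})_{j\in W}$ is part of a column of a Schur complement of $\hat\Sigma_{t,M\cup W\cup\{i\}}$, divided by the square root of a diagonal entry. This map is Lipschitz in operator norm on matrices with spectrum in $[a,b]$, with a constant depending only on $a$ and $b$. Indeed, a Schur complement is the inverse of a principal block of the inverse. Hence $\|\psi_t-\psi_1\|\le Ch$.

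Now use $\psi_{tj}^2\le2\psi_{1j}^2+2(\psi_{tj}-\psi_{1j})^2$. By (10), $\sum_t(\mathbb E_*d_{tj})^2\le4v_j$. Cauchy–Schwarz then gives
$$\begin{aligned}T-\sum_t\mathrm{Var}_*z_t&\le\frac4a\sum_j\psi_{1j}^2\sqrt{Tv_j}+\frac4a\Big(\sum_t\|\psi_t-\psi_1\|^4\Big)^{1/2}\Big(\sum_jv_j\Big)^{1/2}\\&\le4\kappa\sqrt{T\max_jv_j}+Ch^2\sqrt{T\textstyle\sum_jv_j}.\end{aligned}\tag{12}$$
The first term contains the largest $v_j$ rather than their sum. This is what separates $T$ from $s$.

*Step 4: concentration.* Given $Z_M$ and $E_\omega$, the vector $(P^\perp_{t,M}\epsilon_t)_t$ is a standard Gaussian on its subspace, conditioned on a convex set, by (7). We have $\sqrt{G_i(M)}=\|\alpha+z\|$ for a fixed vector $\alpha$ with $\|\alpha\|^2=g_i(M)$. This is a 1-Lipschitz function of the conditioned vector, and
$$\mathbb E_*G_i(M)=\|\alpha+\mathbb E_*z\|^2+\sum_t\mathrm{Var}_*z_t,\qquad \mathrm{Var}_*z_t\le1 .$$
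When (9) holds, (11) and (12) give
$$|\mathbb E_*G_i(M)-T-g_i(M)|\le g_i(M)/20+C\big(k+x+\sqrt{Tx}+h^2\sqrt{Tk}\big),$$
and also $\mathbb E_*G_i(M)\le T+2g_i(M)+C(k+x)$. By Lemma 5, with conditional probability at least $1-2e^{-x}$,
$$|G_i(M)-\mathbb E_*G_i(M)|\le g_i(M)/20+C(k+x+\sqrt{Tx}).$$
Summing over the disjoint events $E_\omega$ proves (6). ∎

**Completion of the proof.** For part (a), apply Lemma 3 with $x=4L$ to all pairs $(i,k)$. The total error probability is at most $4p^2e^{-4L}\le\delta/2$. Thus, at every set $M$ on the guided path and for every $j\notin M$,
$$|G_j(M)-T-g_j(M)|\le g_j(M)/10+\Delta, \tag{13}$$
with $\Delta=C(\rho+s+H\sqrt{Ts})$.

For part (b), Lemma 2 shows that there are at most $2(\kappa m)^m$ admissible paths. Inequality (19) with $d=1$ and $x=CL'$, and a union bound, give (13) with $\Delta=C(\sqrt{TL'}+L')$ and the same error probability.

In both cases, Lemma 1 and the signal condition give $g(M)\ge6\Delta$ whenever $S\not\subseteq M$. By (13), the largest gain is at least $T+0.9g(M)-\Delta$. A variable outside $J(M)$ has gain at most $T+0.55g(M)+\Delta$, which is smaller. By induction, S-OMP follows the guided path until it contains $S$, which takes at most $m$ steps. ∎

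### 5.2 Proof of Theorem 2

Fix designs satisfying (3) with $q=10m$, an event of probability at least $1-\delta/2$. For a set $M$, put $k_0=|M\setminus S|$, $k_1=|S\setminus M|$, $d=k_0+k_1$ and
$$D(M)=\mathrm{RSS}(M)-\mathrm{RSS}(S)+T(|M|-|S|).$$

**Noise bounds.** With probability at least $1-\delta/4$, the first inequality below holds whenever $|M\cup S|\le n$, and the other two hold whenever $|M\cup S|<q$:
$$|D(M)-R(M)|\le R(M)/10+C_1d\rho, \tag{14}$$
$$\sum_{j\in U}(G_j(M)-T)\ge0.9\sum_{j\in U}g_j(M)-C_1d\rho\qquad(U\subseteq S\setminus M), \tag{15}$$
$$\sum_{j\in M\setminus S}(G_j(M\setminus\{j\})-T)\le1.1\kappa^2R(M)+C_1d\rho. \tag{16}$$
Each follows from (19) with $x=5dL$.

For (14), apply it to $\mathrm{RSS}(M)-\mathrm{RSS}(M\cup S)$ and to $\mathrm{RSS}(S)-\mathrm{RSS}(M\cup S)$. These are squared projections of ranks $k_1$ and $k_0$ per output, with signal parts $R(M)$ and $0$.

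For (15), the unit vectors $u^M_{t,j}$, $j\in U$, have a Gram matrix of norm at most $\kappa$.

For (16), the vectors $u^{M\setminus\{j\}}_{t,j}$ are normalized columns of $X_{t,M}(X_{t,M}'X_{t,M})^{-1}$, so their Gram matrix also has norm at most $\kappa$. They are orthogonal to the columns in $M\cap S$. Their signal part is therefore at most $\kappa b\sum_{j\in S\setminus M}\|\theta_j\|^2\le\kappa^2R(M)$.

The union bound costs at most $\sum_{d\ge1}2p^d(2^d+3)e^{-5dL}\le\delta/4$. With a further loss of $\delta/4$, Lemma 5 gives $|\mathrm{RSS}(S)-T(n-|S|)|\le C(\sqrt{TnL}+L)$.

**The forward path.** We claim that $R(\mathcal M^{(m)})<R_0:=20\kappa C_1m\rho$. Otherwise $C_1d\rho\le R(M)/(10\kappa)$ at every $M=\mathcal M^{(k)}$ with $k\le m$. For $k<m$, put
$$\gamma_k=\max_jG_j(\mathcal M^{(k)})-T=D(\mathcal M^{(k)})-D(\mathcal M^{(k+1)}).$$
By (15) with $U=S\setminus M$ and Lemma 1, $\gamma_k>0$. By (15) with general $U$, $\gamma_k$ is a scale for $\mathcal M^{(k)}$. By (14), $0\le D\le1.2R$ on these sets. So at most $1.2\cdot2^{-i}R_i$ steps have $2^i\le\gamma_k<2^{i+1}$. Then (5) gives $m\le0.6m$, a contradiction.

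**The penalty.** The sample size condition gives $m\le N\le n/2$. By the claim and (14), $|D(\mathcal M^{(N)})|\le CN\rho$. Hence
$$|\hat\sigma^2-1|\le C\frac{N\rho+\sqrt{TnL}+L}{nT}\le C\min\{A^{-1/2},\rho/T\}.$$
For $A_0$ large, it follows that $\hat\sigma^2(T+A\rho)=T+\lambda$ with $A\rho/2\le\lambda\le2A\rho$, and that $\lambda\ge24\kappa^3C_1\rho$.

**The local search.** Put
$$E(M)=\mathrm{IC}(M)-\mathrm{IC}(S)=D(M)+\lambda(k_0-k_1).$$
By (14), $E(\mathcal M^{(m)})\le2m\lambda$, so every set visited in step 3 has $E\le2m\lambda$. Also by (14), $E(M)\ge k_0\lambda/2-2s\lambda$ whenever $|M\cup S|\le n$. By induction over the moves, every visited set has $k_0\le8m$, and hence $|M\cup S|<q$.

Let $M\ne S$ with $|M\cup S|<q$. By (4) and the signal condition, $R(M)\ge5\kappa k_1\lambda$. Then (14) gives $E(M)>0$. In particular, no move from $S$ lowers IC.

By (15) and Lemma 1, the decreases in IC from adding the individual members of $S\setminus M$ sum to at least
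$$0.9R(M)/\kappa-k_1\lambda-C_1d\rho .$$
By (16), the decreases from deleting the individual members of $M\setminus S$ sum to at least
$$k_0\lambda-1.1\kappa^2R(M)-C_1d\rho .$$
Multiply the first bound by $2\kappa^3$ and add the second. The result is at least
$$0.7\kappa^2R(M)-2\kappa^3k_1\lambda+k_0\lambda-3\kappa^3C_1d\rho\ge d\lambda/2 .$$
So one of these $d$ moves lowers IC by at least $\lambda/(4\kappa^3)$. The search therefore reaches $S$ within $8\kappa^3m$ moves and stops there. ∎

### 5.3 Proof of Theorem 3

**Part (a).** This is the standard second moment argument; compare Kolar et al. (2011). Let $\mathbb P_0$ be the law with $B=0$. Under $\mathbb P_j$, row $j$ has independent entries $\pm\beta_{\min}/\sqrt T$ with uniform signs, and the other rows vanish. Given $X$, the likelihood ratio has second moment
$$\cosh(\lambda/T)^T\le\exp\big(\min\{\lambda,\lambda^2/(2T)\}\big),\qquad\lambda=\|X_j\|^2\beta_{\min}^2 .$$
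If $\|X_j\|^2\le2n$, then $\lambda\le\rho_0/8$. Treating $T\le\log p$ and $T>\log p$ separately shows that the second moment is then at most $p^{1/4}$.

Some $j$ is retained with $\mathbb P_0$-probability at most $n/p\le p^{-1/2}$. By Cauchy–Schwarz, it is retained with $\mathbb P_j$-probability at most $p^{-1/8}+\mathbb P[\chi^2_n>2n]$, which tends to zero. The same bound holds for at least one choice of signs. ∎

**Part (b).** We construct a design in which the noise decides which irrelevant variables enter, and the resulting bias cancels one relevant coefficient. Apart from $G_j(M)$ and $u_j^M$, notation is local to this proof. The hypotheses give $s\to\infty$, $\log p\le s$ and $T\le s^2$.

*Step 1: construction.* Let $k=\lfloor(s-1)/2\rfloor$. Take independent $N(0,I_n)$ vectors $h_0$ and $e_i,o_i,h_i$ for $i\in[k]$. Block $i$ of the design has the three columns
$$e_i,\qquad e_i^*=(\sqrt2o_i-e_i)/\sqrt3,\qquad f_i=(o_i+h_i)/\sqrt2 .$$
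Let $\mathcal K$ be the set of these $3k$ columns. One further column is
$$v=h_0/\sqrt2+(h_1+\dots+h_k)/\sqrt{2k}.$$
The other $p-3k-1$ columns, called *null*, are independent standard normal.

All variances equal one. The non-zero covariances link $\{e_i,f_i\}_i$ with $\{e_i^*\}_i\cup\{v\}$, and form a matrix $F$ with $\|FF'\|\le2/3+1/4$. The spectrum of $\Sigma$ thus lies within $\sqrt{11/12}$ of $1$, and so in $[1/25,2]$.

For independent $\xi\sim N(\tau,1)$ and $\eta\sim N(0,3)$, choose $\tau\in(0,1)$ such that
$$\tau+\mathbb E[\xi1\{\xi\le\eta\}]=0. \tag{17}$$
Such a $\tau$ exists because the left side is continuous, negative at $0$, and at least $1-\sqrt{2/\pi}>0$ at $1$.

Put $\alpha_i=s^{9/4}(2-i/k)$, $\beta=\tau\sqrt{2k/n}$ and $w=\beta v+\epsilon_1$. The outputs are
$$y_1=n^{-1/2}\sum_i\alpha_i(2e_i+\sqrt3e_i^*)+w,\qquad y_t=\epsilon_t\quad(t\ge2).$$
There are $2k+1\le s$ relevant variables, and $n\beta_{\min}^2=2\tau^2k\ge cs$.

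*Step 2: a change of measure.* Let $\bar w=w/\|w\|$. Given $w$, the vector $v$ has law $N(\beta w/(1+\beta^2),I/(1+\beta^2))$. The combinations of $h_0,\dots,h_k$ that are uncorrelated with $v$ are independent of $(v,w)$.

Let $\mathbb Q$ replace this conditional law of $v$ by $N(\beta\sqrt n\,\bar w,I)$. The Gaussian formula bounds the relative entropy between the two laws by $O(n\beta^4+\beta^2)=O(s^2/n)$, which tends to zero. It therefore suffices to prove the claim under $\mathbb Q$, and events of probability tending to one are the same under both laws.

Under $\mathbb Q$, given $w$, $Y$ and $(e_i,o_i)_i$, the vectors $h_i$ are independent, with
$$h_0\sim N(\tau\sqrt k\,\bar w,I),\qquad h_i\sim N(\tau\bar w,I)\quad(i\ge1).$$
The pairs $\xi_i=\langle h_i,\bar w\rangle$, $\eta_i=\langle\sqrt2e_i-o_i,\bar w\rangle$ are independent copies of $(\xi,\eta)$. Put $D=\{i:\xi_i>\eta_i\}$.

*Step 3: the start of the path.* By Lemmas 4 and 5 and Step 2, the following hold with probability tending to one.

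- For every $j$, the normalized Gram matrix of $\mathcal K\cup\{j\}$ is within $O(\sqrt{s/n})=O(s^{-4})$ of its mean.
- For every $j$, the projection of $(w,\epsilon_2,\dots,\epsilon_T)$ on the span of $\mathcal K\cup\{j\}$ has operator norm $O(\sqrt s+\sqrt T)=O(s)$.
- We have $\|w\|^2=n(1+O(s^{-4}))$. For $j\in\mathcal K$, $\langle X_j,\bar w\rangle=O(\sqrt s)$, and outputs $2,\dots,T$ contribute $T+O(s)$ to $G_j(\emptyset)$.
- We have $\min_i|\xi_i-\eta_i|\ge s^{-9/8}$.

For $M\subseteq\mathcal K$, let $\gamma_j(M)$ be the square root of the gain for the signal $y_1-w$, computed with the population Gram matrix. The normalized coefficient vector of this signal has norm $O(s^{11/4})$. So replacing the empirical Gram matrix by the population one changes this square root by $O(s^{-5/4})$. With the second property, this gives
$$\sqrt{G_j(M)}=\gamma_j(M)+O(s).$$

Since $2e_i+\sqrt3e_i^*=e_i+\sqrt2o_i$, the values of $\gamma_j/\alpha_i$ in block $i$ are as follows.

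| Already selected in the block | $e_i$ | $e_i^*$ | $f_i$ |
|---|---|---|---|
| none | $1$ | $1/\sqrt3$ | $1$ |
| $e_i$ | | $\sqrt2$ | $1$ |
| $f_i$ | $1$ | $0$ | |
| $e_i,f_i$ | | $1$ | |
| $e_i,e_i^*$ | | | $0$ |

Null columns have $\gamma_j=0$. Call a block finished when $e_i$ and $e_i^*$ are both selected. If the blocks before $i$ are finished and those after $i$ are untouched, then $\gamma_v\le\alpha_i/\sqrt{2k}$. Also $\alpha_i-\alpha_{i+1}\ge s^{5/4}$. So S-OMP finishes the blocks in order, taking either $(e_i,e_i^*)$ or $(f_i,e_i,e_i^*)$ in block $i$.

To see which, let $M\subseteq\mathcal K$ avoid block $i$, and let $j\in\{e_i,f_i\}$. The vector $u_j^M-u_j^\emptyset$ lies in the span of $\mathcal K$ and has norm $O(s^{-4})$. The projection of $Y$ on this span has norm $O(s^{11/4})$. Square roots of gains are $O(s^{9/4})$, so $G_j(M)=G_j(\emptyset)+O(s)$. Moreover,
$$\langle u_j^\emptyset,y_1\rangle=\alpha_i+\langle X_j,\bar w\rangle+O(s^{-5/4}).$$
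Therefore
$$G_{f_i}(M)-G_{e_i}(M)=\sqrt2\,\alpha_i(\xi_i-\eta_i)+O(s).$$
The first term has absolute value at least $s^{9/8}$, so $f_i$ is taken exactly when $i\in D$. After the last block, $v$ has not been selected, and the selected columns span
$$\mathcal V=\mathrm{span}\{e_i,o_i\ (i\in[k]),\ h_i\ (i\in D)\}.$$

*Step 4: the rest of the path.* For a vector $x$, consider S-OMP started from $\mathcal V$ and run up to dimension $n-1$, with only $x$ and the null columns as candidates. Say that $x$ *enters* if it is selected in this run. If the original path later selects any non-null column, then the first such column enters. It remains to show that, with probability tending to one, neither $v$ nor any $f_i$ with $i\notin D$ enters.

Fix $(\mathcal V,Y)$; the null columns are independent of everything else. If $x\sim N(0,I)$, exchangeability bounds the probability of entering by $n/(p-3k)\le2/n$. Suppose instead that one coordinate of $x$, along a fixed direction, has mean $\nu$ and variance $r\in[1/2,1]$. The likelihood ratio then has second moment $(r(2-r))^{-1/2}e^{\nu^2/(2-r)}\le2e^{\nu^2}$. By Cauchy–Schwarz,
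$$\mathbb Q[x\text{ enters}]\le2e^{\nu^2/2}/\sqrt n. \tag{18}$$

Consider $f_i$. On the event $i\notin D$, the space $\mathcal V$ equals the space defined with $D\setminus\{i\}$, which does not depend on $h_i$. Modulo this space, $f_i=h_i/\sqrt2$. Condition on $w$, $Y$, $(e_l,o_l)_l$ and $(h_l)_{l\ne i}$, and apply (18) to $h_i$ with $\nu=\tau$. The probability that some $f_i$ with $i\notin D$ enters is $O(k/\sqrt n)$, which tends to zero.

Finally, modulo $\mathcal V$,
$$\sqrt2\,v=h_0+k^{-1/2}\sum_{i\notin D}h_i .$$
Condition on $w$, $Y$, $(e_i,o_i,\xi_i)_{i\in[k]}$ and $(h_i)_{i\in D}$. The right side is then Gaussian. Its variance is $1$ along $\bar w$, and $2-|D|/k\in[1,2]$ in all orthogonal directions. Its mean is $\Xi\bar w$, where
$$\Xi=\tau\sqrt k+k^{-1/2}\sum_i\xi_i1\{\xi_i\le\eta_i\}.$$
By (17), $\mathbb E\,\Xi=0$, and $\mathrm{Var}\,\Xi\le2$. So $\Xi^2\le\frac12\log n$ except with probability $4/\log n$. After rescaling the vector, (18) shows that $v$ enters with probability at most $4/\log n+2n^{-1/4}$. Hence the relevant variable $v$ is absent from $\mathcal M^{(n-1)}$ with probability tending to one. ∎

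### 5.4 Collection of known results

The first result is Theorem II.13 of Davidson and Szarek (2001).

**Lemma 4.** *Let $N\ge d$. With probability at least $1-2e^{-x}$, all singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+\sqrt{2x}$ of $\sqrt N$.*

The second follows from the Gaussian Poincaré and concentration inequalities and the contraction theorem of Caffarelli (2000).

**Lemma 5.** *Let $\xi$ be a standard Gaussian vector conditioned on a convex set of positive measure, and let $F=F(\xi)$ be 1-Lipschitz. Then $\mathrm{Var}\,F\le1$ and $\mathbb P[|F-\mathbb EF|>\sqrt{2x}]\le2e^{-x}$.*

If $F\ge0$, the variance bound gives $|\mathbb EF-(\mathbb EF^2)^{1/2}|\le1$. So for $x\ge1$, with probability at least $1-2e^{-x}$,
$$|F^2-\mathbb EF^2|\le5\sqrt{x\,\mathbb EF^2}+6x .$$
In particular, let each $U_t$ be a fixed matrix with $d$ unit columns and $\|U_t\|^2\le\kappa$, and put $\Gamma=\sum_t\|U_t'\mu_t\|^2$. Taking $F^2=\kappa^{-1}\sum_t\|U_t'y_t\|^2$ gives, with the same probability,
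$$\Big|\sum_t\|U_t'y_t\|^2-Td-\Gamma\Big|\le\Gamma/10+C(\sqrt{Tdx}+x). \tag{19}$$

## References

- Axiotis, K. and Sviridenko, M. (2020). Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.
- Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.* 51.
- Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Determe, J.-F., Louveaux, J., Jacques, L. and Horlin, F. (2016). On the noise robustness of simultaneous orthogonal matching pursuit. arXiv:1602.03400.
- Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70.
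- Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.
- Jalali, A. and Sanghavi, S. (2012). A new greedy algorithm for multiple sparse regression. arXiv:1206.1402.
- Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. *J. Mach. Learn. Res.* 12.
- Kolar, M. and Xing, E. P. (2010). Ultra-high dimensional multiple output learning with simultaneous orthogonal matching pursuit: a sure screening approach. arXiv:1012.3880.
- Kozbur, D. (2017). Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000.
- Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.
- Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* 39.
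- Somani, R., Gupta, C., Jain, P. and Netrapalli, P. (2018). Support recovery for orthogonal matching pursuit: upper and lower bounds. *NeurIPS* 31.
- Tropp, J. A., Gilbert, A. C. and Strauss, M. J. (2006). Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit. *Signal Processing* 86.
- Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.* 104.
- Zhang, T. (2011a). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* 57.
- Zhang, T. (2011b). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* 57.
- Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
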